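# PIECEWISE LINEAR PENALTY METHODS AND THE COST OF FINDING STATIONARY POINTS FOR ALL PENALTY PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonconvex merit functions that depend affinely on $p$ parameters ranging over a cube. The piecewise linear penalty function (PLPF) of a finite set of points is the lower envelope of their merit values. Suppose that $p$ is fixed and that, on a concentric cube three times as wide, the merit functions have $L$-Lipschitz gradients and initial optimality gap at most $\Delta$. With $K=L\Delta/\epsilon^2$, an $\epsilon$-stationary point for one parameter value costs $\Theta(K)$ first-order evaluations. We show that $\epsilon$-stationary points for *all* parameter values cost $O(K)$ evaluations if $p=1$, $O(K\log^2K)$ if $p=2$, and $O(K^{p/2}\log K)$ if $p\ge3$. In high dimension, every deterministic first-order method needs $\Omega(K+K^{p/2})$. Our method selects the next parameter value by minimizing the PLPF minus a discrete potential generated by the unsolved values. If each parameter value must have a stationary point that is also the best of the returned points for that value, the deterministic complexity is exactly $\Theta(K^{1+p/2})$. This order is attained by the PLPF acceptance rule, however the parameters are chosen. The upper bounds extend to the barrier $\ell_2$-penalty function when the iterates are bounded.

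**Key words.** nonlinear programming, piecewise linear penalty function, filter method, continuation, evaluation complexity, lower bounds

**AMS subject classifications.** 49M37, 65K05, 90C30, 90C31, 90C60

## 1. Introduction.

This paper is concerned with the family of problems

$$\min_x\ \Phi_\rho(x)=f_0(x)+\rho^\top F(x),\qquad \rho\in\mathcal C=[0,1]^p, \tag{1.1}$$

where $x\in\Re^n$, $F=(f_1,\dots,f_p)$, and no convexity is assumed. The number $p\ge1$ is fixed and $n$ may be large. Weighted sums of objectives and problems with several regularizers have this form. After an affine change of parameters, so does the merit function

$$f(x)-\mu\sum_{i=1}^n\ln x_i+\gamma\|c(x)\| \tag{1.2}$$

for the nonlinear program $\min\{f(x)\mid c(x)=0,\ x\ge0\}$. Throughout, $\|\cdot\|$ is the Euclidean norm.

Good parameter values are rarely known in advance, and changing them during a run can cause cycling [6]. Gomes [16] and Chen and Goldfarb [7] avoid the choice by recording progress for all penalty parameters at once. Curtis and Nocedal [8] work with an interval of them. We ask what it costs to treat all parameter values at once.

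### 1.1. Earlier work.

Let $\chi_\rho(x)$ be a criticality measure for $\Phi_\rho$, and call $x$ *$\epsilon$-stationary for $\rho$* if $\chi_\rho(x)\le\epsilon$. In the smooth case, $\chi_\rho(x)=\|\nabla\Phi_\rho(x)\|$.

Put $\mathcal C^+=[-1,2]^p$. Let $\mathcal S(L,\Delta)$ be the class of families (1.1), with starting point $x^0$, such that for every $\rho\in\mathcal C^+$ the gradient $\nabla\Phi_\rho$ is $L$-Lipschitz and $\Phi_\rho(x^0)-\inf\Phi_\rho\le\Delta$. We write $K=L\Delta/\epsilon^2$ and assume $K\ge2$.

For one value of $\rho$, gradient descent needs $O(K)$ evaluations, and this is optimal [4]. Upper bounds of order $\epsilon^{-2}$ also hold for exact penalty and SQP methods with a bounded penalty parameter [5, 9]. See [11] for second-order methods.

For all values of $\rho$, it suffices to solve the problems on a grid of $O(K^{p/2})$ points. Solving them separately costs $O(K^{1+p/2})$. Sweeping through the grid with warm starts gives $O(K^{(p+1)/2})$, and ordinary continuation can really be this slow (Remark 4.1).

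The sharp results on solution paths that we know of concern convex problems [3, 15, 19]. For nonconvex problems with $p+1$ objectives, one Pareto critical point costs $O(\epsilon^{-2})$ [14]. For a method that maintains a list of nondominated points, a hypervolume argument gives bounds of order $\epsilon^{-2(p+1)}$, under a stopping test different from ours [10].

### 1.2. The PLPF.

The PLPF of a finite nonempty set $X\subset\Re^n$ is the concave function

$$\mathcal P_X(\rho)=\min\{\Phi_\rho(x)\mid x\in X\}.$$

The rule of [7, 16], where $p=1$, accepts a trial point if it lowers the PLPF sufficiently at some $\rho$. It is a convexified form of the filter of Fletcher and Leyffer [13].

There are two natural ways for $X$ to solve the whole family (1.1).

- $X$ is an *$\epsilon$-cover* if, for every $\rho\in\mathcal C$, some point of $X$ is $\epsilon$-stationary for $\rho$.
- $X$ is an *$\epsilon$-envelope* if, for every $\rho\in\mathcal C$, some point of $X$ that attains $\mathcal P_X(\rho)$ is $\epsilon$-stationary for $\rho$.

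We prove the following bounds on the number of first-order evaluations for the class $\mathcal S(L,\Delta)$. The constants depend only on $p$. The lower bounds hold for all deterministic methods that return evaluated points, when $K$ and $n$ are large.

| | cover, upper bound | cover, lower bound | envelope |
|---|---|---|---|
| $p=1$ | $O(K)$ | $\Omega(K)$ | $\Theta(K^{3/2})$ |
| $p=2$ | $O(K\log^2K)$ | $\Omega(K)$ | $\Theta(K^2)$ |
| $p\ge3$ | $O(K^{p/2}\log K)$ | $\Omega(K^{p/2})$ | $\Theta(K^{1+p/2})$ |

Up to logarithms, a cover costs the *sum* of the cost of one problem and the size of the grid, whereas an envelope costs their *product*. In particular, a two-parameter nonconvex family is almost as cheap to cover as a single problem. For $p\ge3$, an average of $O(\log K)$ gradient steps per grid point suffices.

The cover bound for $p=1$ is an elementary telescoping estimate. The idea for $p\ge2$ is as follows. Replacing $\rho$ by $\rho+\xi$ changes the merit value by $\xi^\top F(x)$, and any increase may have to be paid for by later descent steps. Along a prescribed path these increases can accumulate. Along a random walk they have mean zero. Our method is deterministic, and obtains the same cancellation from the Green function of the walk.

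The selection rule resembles the construction of weighted Leja points [20] and the filling of visited wells in metadynamics [17]. We know of no earlier use of such a rule to bound the cost of warm starts.

### 1.3. Structure of the paper.

Section 2 states the assumptions and two algorithms. Section 3 analyzes the first algorithm, which computes an envelope. Section 4 analyzes the second, which computes a cover. The lower bounds are proved in Section 5, and Section 6 records what remains open.

## 2. Solving the family (1.1).

### 2.1. Descent steps.

Adding constants to the $f_i$ changes neither problem. In Sections 2–4 we therefore assume $f_i(x^0)=0$ for all $i$, so that $\Phi_\rho(x^0)=0$ for all $\rho$. We call $x$ a *record point* if $\Phi_\rho(x)\le0$ for some $\rho\in\mathcal C$.

Our algorithms can use any descent step with the following properties.

**Assumption A.**

A1. *Every generated point satisfies $\Phi_\rho(x)\ge-\Delta$ for all $\rho\in\mathcal C^+$.*

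A2. *For the tolerance $\epsilon$ in use there is a $\delta(\epsilon)>0$ such that, if $\rho\in\mathcal C$ and $\chi_\rho(x)>\epsilon$, the descent step at $(\rho,x)$ evaluates one new point $x^+$, and $\Phi_\rho(x^+)\le\Phi_\rho(x)-\delta(\epsilon)$.*

A3. *There is a $\nu>0$ such that $|\chi_\rho(x)-\chi_{\rho'}(x)|\le\nu\|\rho-\rho'\|_\infty$ for all $\rho,\rho'\in\mathcal C$ and all generated record points $x$.*

LEMMA 2.1. *Suppose A1 holds. Then every generated record point satisfies $\|F(x)\|_1\le\Delta$.*

*Proof.* Take $\rho\in\mathcal C$ with $\Phi_\rho(x)\le0$, and let $\xi_i=-\operatorname{sign}f_i(x)$. Then $\rho+\xi\in\mathcal C^+$, so $-\Delta\le\Phi_{\rho+\xi}(x)\le-\|F(x)\|_1$. □

LEMMA 2.2. *On $\mathcal S(L,\Delta)$, the step $x^+=x-\nabla\Phi_\rho(x)/L$ satisfies Assumption A with $\delta(\epsilon)=\epsilon^2/(2L)$ and $\nu=2\sqrt{L\Delta}$.*

*Proof.* A1 holds by definition. For every $\rho\in\mathcal C^+$, the gradient step lowers $\Phi_\rho$ by at least $\|\nabla\Phi_\rho(x)\|^2/(2L)$. This gives A2, and also

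$$\|\nabla\Phi_\rho(x)\|^2\le2L(\Phi_\rho(x)+\Delta).$$

Now let $\Phi_\rho(x)\le0$ with $\rho\in\mathcal C$, and let $\|\xi\|_\infty\le1$. The two numbers $\Phi_{\rho\pm\xi}(x)$ are at least $-\Delta$ and have a nonpositive mean. Hence both are at most $\Delta$, and $\|\nabla\Phi_{\rho\pm\xi}(x)\|\le2\sqrt{L\Delta}$. Half the difference of these gradients is $\sum_i\xi_i\nabla f_i(x)$, and A3 follows. □

For the nonsmooth function (1.2), fix $\mu_0,\gamma_0>0$ and put $\mu=\mu_0(1+\rho_1)$ and $\gamma=\gamma_0(1+\rho_2)$. Let $D=\operatorname{diag}(x)$, let $e$ be the vector of ones, and define

$$\ell(d)=(D\nabla f-\mu e)^\top d+\gamma\left(\|c+\nabla c^\top Dd\|-\|c\|\right),\qquad \chi_\rho(x)=-\min_{\|d\|\le1}\ell(d). \tag{2.1}$$

By the minimax theorem,

$$\chi_\rho(x)=\min_{\|y\|\le\gamma}\left\{\|D(\nabla f+\nabla c\,y)-\mu e\|+\gamma\|c\|-c^\top y\right\}.$$

Thus $\chi_\rho$ is a scaled residual of the first-order conditions for (1.2).

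LEMMA 2.3. *Let $f$ and $c$ be twice continuously differentiable on $\Re^n$, and let $x^0>0$. Suppose the generated points lie in a bounded set independent of $\epsilon$. Then there are $L,\Delta,\nu$, independent of $\epsilon$, such that for $\epsilon\le L/2$ the step $x^+=x+(\epsilon/L)Dd$, with $d$ a minimizer in (2.1), satisfies Assumption A for (1.2) with $\delta(\epsilon)=\epsilon^2/(2L)$.*

*Proof.* On $\mathcal C^+$ we have $\mu\in[0,3\mu_0]$ and $\gamma\in[0,3\gamma_0]$. The functions $f$, $-\sum_i\ln x_i$ and $\|c\|$ are bounded below on bounded subsets of the positive orthant. This gives A1.

Let $0\le t\le\frac12$. Then $x+tDd>0$. We use Taylor's theorem, the inequality $-\ln(1+r)\le-r+r^2$ for $|r|\le\frac12$, and the convexity of $\ell$. For a suitable $L$ they give

$$\Phi_\rho(x+tDd)\le\Phi_\rho(x)-t\chi_\rho(x)+\tfrac12Lt^2.$$

Taking $t=\epsilon/L$ proves A2. Finally, (2.1) gives A3 with $\nu=\mu_0\sqrt n+\gamma_0\sup\|\nabla c^\top D\|$. □

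### 2.2. Choosing the parameters freely.

Both algorithms store points $X_k=\{x^0,\dots,x^k\}$, together with their function values and derivatives. Testing a stored point at a new $\rho$ therefore needs no new evaluation. We write $\mathcal P^k=\mathcal P_{X_k}$. Under A1,

$$-\Delta\le\mathcal P^{k+1}\le\mathcal P^k\le\mathcal P^0=0\quad\text{on }\mathcal C^+. \tag{2.2}$$

**Algorithm 2.1. Computing an Envelope.**

*Step 0. Initialization.* Choose $\epsilon>0$ and set $k\leftarrow0$.

*Step 1. Check termination.* If $\chi_\rho(x)\le\epsilon$ for every $\rho\in\mathcal C$ and every $x\in X_k$ attaining $\mathcal P^k(\rho)$, STOP.

*Step 2. Descend.* Choose any pair $(\rho^k,x)$ that violates the test in Step 1. Let $x^{k+1}$ be the result of one descent step at $(\rho^k,x)$.

*Step 3. Update.* Set $k\leftarrow k+1$ and go to Step 1.

*Remark 2.1.* In Lemmas 2.2 and 2.3, $\chi_\rho(x)$ is convex in $\rho$. Step 1 then needs to examine only the vertices of the linear pieces of $\mathcal P^k$.

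### 2.3. Choosing the parameters by a potential.

For an integer $m\ge1$, let

$$\Gamma=\mathcal C\cap\tfrac1m\mathbb Z^p,\qquad\Gamma^+=\mathcal C^+\cap\tfrac1m\mathbb Z^p,\qquad N=|\Gamma|=(m+1)^p.$$

Let $\partial\Gamma^+$ consist of the points of $\Gamma^+$ on the boundary of $\mathcal C^+$. Every other point $\rho\in\Gamma^+$ has $2p$ lattice neighbors, and $\mathcal Aw(\rho)$ denotes the average of a function $w$ over them.

For $\tau\in\Gamma$, the Green function $G(\cdot,\tau)$ is defined by

$$G(\cdot,\tau)-\mathcal AG(\cdot,\tau)=\mathbf 1_{\{\tau\}}\ \text{ off }\partial\Gamma^+,\qquad G(\cdot,\tau)=0\ \text{ on }\partial\Gamma^+.$$

Equivalently, $G(\rho,\tau)$ is the expected number of visits to $\tau$ by a simple random walk started at $\rho$ and stopped on $\partial\Gamma^+$. Put

$$\underline G=\min_{\Gamma\times\Gamma}G,\qquad\overline G=\max_{\Gamma^+\times\Gamma}G,\qquad\kappa=\overline G/\underline G.$$

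We use the classical estimates $\underline G=\Omega(m^{2-p})$ for $p\ge2$, $\overline G=O(\log 2m)$ for $p=2$, and $\overline G=O(1)$ for $p\ge3$. They follow from the Green function estimates for lattice balls and the Harnack inequality [18, Chapters 4 and 6], since each $\tau\in\Gamma$ is between $m$ and $2m$ lattice units from every face. Hence

$$\kappa=O(\log2m)\ \text{ if }p=2,\qquad\kappa=O(m^{p-2})\ \text{ if }p\ge3. \tag{2.3}$$

**Algorithm 2.2. Solving All Problems on a Grid.**

*Step 0. Initialization.* Choose $\epsilon>0$ and $m\ge1$. Set $S_0\leftarrow\Gamma$ and $k\leftarrow0$.

*Step 1. Select a parameter.* If $S_k=\emptyset$, STOP. Otherwise, set

$$U_k(\rho)=\frac1{|S_k|}\sum_{\tau\in S_k}G(\rho,\tau),\qquad\Delta_k=-\min_{\mathcal C^+}\mathcal P^k,\qquad W_k=\mathcal P^k-\frac{\Delta_k}{\underline G}\,U_k. \tag{2.4}$$

Let $\rho^k$ minimize $W_k$ over $S_k$.

*Step 2. Descend.* Start from a point of $X_k$ attaining $\mathcal P^k(\rho^k)$. Take descent steps for $\rho^k$ until the current point is $\epsilon$-stationary for $\rho^k$. Call this point $x^{k+1}$.

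*Step 3. Update.* Set $S_{k+1}\leftarrow S_k\setminus\{\rho^k\}$ and $k\leftarrow k+1$, and go to Step 1.

*Remark 2.2.* Step 1 evaluates no problem functions and does not use $\Delta$. The function $U_k$ solves a discrete Poisson equation in $p$ dimensions, and $\Delta_k$ is determined by the corners of $\mathcal C^+$.

By A1 and A2, Step 2 of Algorithm 2.2 is finite. In both algorithms, the point $x^{k+1}$ satisfies

$$h_k:=\mathcal P^k(\rho^k)-\Phi_{\rho^k}(x^{k+1})\ge0. \tag{2.5}$$

Together with (2.2), this gives the following.

PROPOSITION 2.4. *Under A1 and A2, both algorithms are well defined, and every stored point is a record point.*

## 3. Complexity of Algorithm 2.1.

The area argument in [7, Lemma 3.5] assigns a square of side proportional to $h_k$ to each accepted point. Convexity allows a larger set to be used. Sequences of this kind are the convexified packings of [2]. The smoothing below is a functional form of the classical device of passing to a parallel body; compare [12].

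LEMMA 3.1. *Let $x^0,x^1,\dots$ be any points satisfying A1, and let $\rho^k\in\mathcal C$ satisfy (2.5). Then*

$$\sum_k(h_k/\Delta)^{1+p/2}\le C_p:=2\left(\tfrac52\sqrt p\right)^p.$$

*Proof.* For $u\in\Re^p$ define

$$V_k(u)=\max_{\rho\in\mathcal C}\left\{\mathcal P^k(\rho)-\rho^\top u-\tfrac\Delta2\|\rho\|^2\right\}.$$

By (2.2), $V_0-\Delta\le V_{k+1}\le V_k$.

Let $u^k=F(x^{k+1})-\Delta\rho^k$ and write $\rho=\rho^k+\xi$. We have

$$\mathcal P^{k+1}(\rho)\le\Phi_\rho(x^{k+1})=\mathcal P^k(\rho^k)-h_k+\xi^\top F(x^{k+1}).$$

Consequently,

$$\mathcal P^{k+1}(\rho)-\rho^\top u-\tfrac\Delta2\|\rho\|^2\le V_k(u)-h_k+\xi^\top(u^k-u)-\tfrac\Delta2\|\xi\|^2.$$

Maximizing over $\xi$ gives

$$V_k(u)-V_{k+1}(u)\ge h_k-\frac{\|u-u^k\|^2}{2\Delta}.$$

The right-hand side is at least $h_k/2$ on the cube $\|u-u^k\|_\infty\le\sqrt{h_k\Delta/p}$. By Lemma 2.1 and $h_k\le\Delta$, this cube lies in $[-3\Delta,2\Delta]^p$. Integrating over the latter set and summing over $k$, we obtain

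$$\sum_k\frac{h_k}2\left(2\sqrt{h_k\Delta/p}\right)^p\le\Delta(5\Delta)^p.\qquad\square$$

THEOREM 3.2. *Suppose A1 and A2 hold. For any choices in Step 2, Algorithm 2.1 stops with an $\epsilon$-envelope after at most $C_p(\Delta/\delta(\epsilon))^{1+p/2}$ descent steps. On $\mathcal S(L,\Delta)$, with gradient steps, this bound is $C_p(2K)^{1+p/2}$.*

*Proof.* Every iteration has $h_k\ge\delta(\epsilon)$. Apply Lemmas 3.1 and 2.2. □

*Remark 3.1.* Lemma 3.1 does not depend on how the trial points are generated. Suppose the barrier value $\varphi$ and the infeasibility $\theta$ are bounded, and take $f_0=\varphi$ and $f_1=\theta-\varphi$. Then $\rho\in[0,1]$ represents all penalty parameters $\rho/(1-\rho)\in[0,\infty]$. The rule of [7] therefore accepts $O(\delta^{-3/2})$ points whose two margins are at least $\delta$. The area argument gives $O(\delta^{-2})$.

## 4. Complexity of Algorithm 2.2.

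The key fact is that the minimization over unsolved parameters in Step 1 is in effect a minimization over the whole enlarged grid.

LEMMA 4.1. *Suppose A1 and A2 hold. For $k<N$, we have $W_k(\rho^k)=\min_{\Gamma^+}W_k$.*

*Proof.* Since $\mathcal P^k$ is concave, $\mathcal P^k\ge\mathcal A\mathcal P^k$ off $\partial\Gamma^+$. Also, $U_k=\mathcal AU_k$ off $S_k\cup\partial\Gamma^+$. Hence $W_k\ge\mathcal AW_k$ off $S_k\cup\partial\Gamma^+$.

If a minimizer of $W_k$ lies outside $S_k\cup\partial\Gamma^+$, all its neighbors are therefore minimizers. Following a coordinate line, we reach a minimizer in $S_k\cup\partial\Gamma^+$.

On $\partial\Gamma^+$ we have $W_k=\mathcal P^k\ge-\Delta_k$. On $S_k$ we have $\mathcal P^k\le0$ and $U_k\ge\underline G$, so $W_k\le-\Delta_k$. Thus the minimum is attained on $S_k$. □

LEMMA 4.2. *Suppose A1 and A2 hold. For $1\le l\le N$,*

$$\sum_{k<l}h_k\le\Delta\left(1+\kappa+\kappa\sum_{k<l}\frac1{N-k}\right).$$

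*Proof.* Set $U_N=0$, define $\Delta_N$ and $W_N$ as in (2.4), and let $w_k=\min_{\Gamma^+}W_k$. For $k<N$,

$$U_{k+1}(\rho^k)\ge\frac1{|S_k|}\sum_{\tau\in S_{k+1}}G(\rho^k,\tau)\ge U_k(\rho^k)-\frac{\overline G}{N-k}.$$

Moreover, $U_{k+1}\ge0$, $0\le\Delta_k\le\Delta_{k+1}\le\Delta$, and $\mathcal P^{k+1}(\rho^k)=\mathcal P^k(\rho^k)-h_k$. Hence

$$
\begin{aligned}
w_{k+1}\le W_{k+1}(\rho^k)&\le\mathcal P^k(\rho^k)-h_k-\frac{\Delta_k}{\underline G}U_{k+1}(\rho^k)\\
&\le W_k(\rho^k)-h_k+\frac{\kappa\Delta}{N-k}.
\end{aligned}
$$

By Lemma 4.1, $W_k(\rho^k)=w_k$. Sum over $k<l$, and use $w_0=0$ and $w_l\ge-\Delta-\kappa\Delta$. □

THEOREM 4.3. *Suppose A1 and A2 hold.*

*(i) Algorithm 2.2 finds an $\epsilon$-stationary point for every $\rho\in\Gamma$ within*

$$\frac\Delta{\delta(\epsilon)}\bigl(1+\kappa(2+\ln N)\bigr)$$

*descent steps. The first $\lceil N/2\rceil$ grid points take at most $(1+2\kappa)\Delta/\delta(\epsilon)$ steps.*

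*(ii) If A3 also holds and the algorithm is run with tolerance $\epsilon/2$ and $m=\lceil\nu/\epsilon\rceil$, then $X_N$ is an $\epsilon$-cover.*

*(iii) On $\mathcal S(L,\Delta)$, with gradient steps, the run in (ii) uses $O(K\log^2K)$ evaluations if $p=2$ and $O(K^{p/2}\log K)$ evaluations if $p\ge3$.*

*Proof.* Iteration $k$ takes at most $h_k/\delta(\epsilon)$ descent steps. The harmonic sum in Lemma 4.2 is at most $1+\ln N$ for $l=N$, and at most $1$ for $l=\lceil N/2\rceil$. This proves (i).

Every $\rho\in\mathcal C$ is within $1/(2m)$ of some $\rho^k$ in the maximum norm. By A3, $\chi_\rho(x^{k+1})\le\epsilon/2+\nu/(2m)\le\epsilon$. This proves (ii).

For (iii), Lemma 2.2 gives $m=\lceil2\sqrt K\rceil$ and $\Delta/\delta(\epsilon/2)=8K$. Now use (i) and (2.3). □

COROLLARY 4.4. *Under the hypotheses of Lemma 2.3, $O(\epsilon^{-2}\log^2(1/\epsilon))$ evaluations of $f$, $c$ and their first derivatives suffice, as $\epsilon\to0$, to find an $\epsilon$-stationary point of (1.2), in the sense of (2.1), for every $(\mu,\gamma)\in[\mu_0,2\mu_0]\times[\gamma_0,2\gamma_0]$.*

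*Remark 4.1.* Suppose Step 1 is replaced by a sweep in which consecutive parameters are lattice neighbors. Put $v_k=\Phi_{\rho^k}(x^{k+1})$. Then $h_0=-v_0$, and Lemma 2.1 gives $h_{k+1}\le v_k-v_{k+1}+\Delta/m$. Hence

$$\sum_kh_k\le\Delta\left(1+\frac{N-1}m\right).$$

On $\mathcal S(L,\Delta)$ this yields a cover in $O(K^{(p+1)/2})$ evaluations. For $p=1$ it is the bound $O(K)$ stated in the introduction.

Ordinary continuation, which sweeps $\rho_1$ back and forth and starts each solve from the preceding solution, can take this long. Consider, for $x\in\Re$ and $x^0=0$,

$$\Phi_\rho(x)=\tfrac12\operatorname{dist}(x,[0,1/\epsilon])^2+4\epsilon(\rho_1-\tfrac12)x.$$

Here $L=1$ and $\Delta=O(1)$. Gradient steps stay within $2\epsilon$ of $[0,1/\epsilon]$ and have length at most $4\epsilon$. An $\epsilon$-stationary point satisfies $x>1/\epsilon$ if $\rho_1=0$, and $x<0$ if $\rho_1=1$. Each of the $(m+1)^{p-1}$ sweeps thus takes at least $1/(4\epsilon^2)$ steps.

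## 5. Lower bounds.

A *deterministic first-order method* chooses each evaluation point as a function of the values and gradients of $f_0,\dots,f_p$ at the earlier ones. It may know $n,p,L,\Delta$ and $\epsilon$. It returns a subset of the points it has evaluated. We take $x^0=0$ and no longer normalize the $f_i$.

It suffices to construct hard families in $\mathcal S(L_p,\Delta_p)$, for all small $\epsilon$, with $L_p$ and $\Delta_p$ depending only on $p$. Indeed, replacing each $f_i(x)$ by $\alpha f_i(\beta x)$ multiplies $(L,\Delta,\epsilon)$ by $(\alpha\beta^2,\alpha,\alpha\beta)$ and leaves $K$ unchanged.

We use the step function

$$s(r)=\begin{cases}0,&r\le0,\\2r^2,&0\le r\le\frac12,\\1-2(1-r)^2,&\frac12\le r\le1,\\1,&r\ge1,\end{cases}$$

and the derived functions

$$g(r)=s(2r-\tfrac12),\qquad\pi(r)=s(r+\tfrac12),\qquad\vartheta(r)=1-s(8r-1).$$

All four take values in $[0,1]$ and have bounded Lipschitz derivatives. We need the following properties.

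- $g$ is nondecreasing, vanishes for $r\le\frac14$, and equals $1$ for $r\ge\frac34$.
- $\pi$ is nondecreasing, equals $1$ for $r\ge\frac12$, and has $\pi'\ge1$ on $[-\frac14,\frac14]$.
- $\vartheta$ equals $1$ for $r\le\frac18$, vanishes for $r\ge\frac14$, and has $|\vartheta'|\le16$.

### 5.1. Lower bound for envelopes.

In the hard family, the stationary points lie on about $K$ separated levels. Each level but the last has a hole at one of about $K^{p/2}$ parameter values. By continuity, an envelope must use a single level, so it must use the last one. The oracle makes the method search for every hole on the way down.

Hiding a chain by a rotation follows [4]. The cutoff on the tail of the chain is adapted from [1], where progress is delayed by noise.

Let $a(r)=2r^2$ for $r\le0$ and $a(r)=-s(r)$ for $r\ge0$. Let $Z=\{0\}\cup[1,\infty)$. If $\bar r$ is a nearest point of $Z$ to $r$, then

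$$a'(r)=-4|r-\bar r|,\qquad|a(r)-a(\bar r)|=2|r-\bar r|^2. \tag{5.1}$$

For $z\in\Re^T$, with the conventions $z_0=1$ and $z_{T+1}=0$, define

$$\Psi(z)=\sum_{j=1}^T\bigl(a(z_j)-\pi(z_{j-1})g(z_j)\bigr).$$

Each term involves two consecutive coordinates, so $\nabla\Psi$ has a Lipschitz constant independent of $T$. Also, $\Psi\ge-2T$ and

$$\partial_j\Psi(z)=a'(z_j)-\pi(z_{j-1})g'(z_j)-\pi'(z_j)g(z_{j+1}). \tag{5.2}$$

All three contributions to (5.2) are nonpositive.

LEMMA 5.1. *If $\|\nabla\Psi(z)\|<\frac12$, there is a $k\in\{0,\dots,T\}$ such that*

$$z_j>\tfrac78\ \text{ for }j\le k,\qquad\|(z_{k+1},\dots,z_T)\|<\tfrac18,\qquad|\Psi(z)+2k|\le\tfrac1{32}.$$

*Proof.* By (5.1) and (5.2), $\operatorname{dist}(z,Z^T)<\frac18$. Thus each coordinate satisfies either $|z_j|<\frac18$ or $z_j>\frac78$. If $|z_j|<\frac18$ and $z_{j+1}>\frac78$, then (5.2) gives $\partial_j\Psi\le-1$, which is impossible.

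The large coordinates are therefore $z_1,\dots,z_k$ for some $k$, and the first two claims follow. Finally, $\sum_j\pi(z_{j-1})g(z_j)=k$, and (5.1) gives $|\sum_ja(z_j)+k|\le2/64$. □

Given $v^1,\dots,v^T\in\mathbb Z^p$, define on $\Re^p\times\Re^T$

$$E_j(v,z)=\vartheta(\|v-v^j\|)\,g(z_{j-1})\,\pi(z_j)\,\vartheta(\|(z_j,\dots,z_T)\|),\qquad E=\sum_{j=1}^TE_j.$$

Since $\vartheta$ is constant near zero, each $\nabla E_j$ is bounded and Lipschitz, with absolute constants. Since $E_j\ge0$, its gradient vanishes wherever $E_j$ does.

At most one $E_j$ is positive at any point. Indeed, for $i<j$, $E_j>0$ requires $z_{j-1}>\frac14$, whereas $E_i>0$ requires $|z_{j-1}|<\frac14$. It follows that $0\le E\le1$, and that $\nabla E$ is bounded by $C_0$ and is $C_0$-Lipschitz, for an absolute constant $C_0\ge1$.

Put

$$\eta=\frac1{16C_0},\qquad\sigma=\frac{2\epsilon}\eta,\qquad T=\lfloor\sigma^{-2}\rfloor,$$

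and assume $\sigma\le1$. We take the $v^j$ from $\mathcal V=\mathbb Z^p\cap[0,1/\sigma]^p$, which has $M\ge\max\{2,\sigma^{-p}\}$ elements.

Write $x=(u,w)\in\Re^p\times\Re^{n-p}$. Given orthonormal vectors $q^1,\dots,q^T\in\Re^{n-p}$, set $v=u/\sigma$ and $z_j=(q^j)^\top w/\sigma$. Define

$$f_0(x)=\tfrac12\|u\|^2+\sigma^2\bigl(\Psi(z)-\eta E(v,z)\bigr),\qquad F(x)=-u. \tag{5.3}$$

The gradients $\nabla\Phi_\rho$ have an absolute Lipschitz constant. For $\rho\in\mathcal C^+$ we have $\Phi_\rho(0)\le0$ and $\Phi_\rho\ge-2p-3$. Thus (5.3) lies in a class $\mathcal S(L_p,\Delta_p)$ of the required kind.

LEMMA 5.2. *Every $\epsilon$-envelope of (5.3) contains a point with $z_T\ne0$.*

*Proof.* Let $x$ be $\epsilon$-stationary for $\rho$. Dividing the gradient by $\sigma$ gives

$$\|v-\rho/\sigma-\eta\nabla_vE\|\le\eta/2,\qquad\|\nabla\Psi-\eta\nabla_zE\|\le\eta/2. \tag{5.4}$$

Since $\eta C_0+\eta/2<\frac18$, we obtain $\|v-\rho/\sigma\|<\frac18$ and $\|\nabla\Psi\|<\frac18$. Call the integer $k$ given by Lemma 5.1 the *level* of $x$. From

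$$\frac{\Phi_\rho(x)+\frac12\|\rho\|^2}{\sigma^2}=\tfrac12\|v-\rho/\sigma\|^2+\Psi-\eta E$$

we see that the left-hand side is within $\frac14$ of $-2k$.

Now let $X$ be an $\epsilon$-envelope. The function $\sigma^{-2}(\mathcal P_X(\rho)+\frac12\|\rho\|^2)$ is continuous on the connected set $\mathcal C$. Its values lie in the disjoint intervals $[-2k-\frac14,-2k+\frac14]$, so they all lie in one of them. Hence there is a single $k$ such that, for every $\rho\in\mathcal C$, $X$ contains an $\epsilon$-stationary point of level $k$.

Suppose $k<T$, and consider such a point for $\rho=\sigma v^{k+1}\in\mathcal C$. It satisfies

$$\|v-v^{k+1}\|<\tfrac18,\qquad z_k>\tfrac78,\qquad\|(z_{k+1},\dots,z_T)\|<\tfrac18.$$

Thus $E=\pi(z_{k+1})$ in a neighborhood of the point. Since $\partial_{k+1}\Psi\le0$, component $k+1$ of $\nabla\Psi-\eta\nabla_zE$ is at most $-\eta$. This contradicts (5.4). Therefore $k=T$. □

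THEOREM 5.3. *There are $c_p,K_p>0$, depending only on $p$, with the following property. If $K\ge K_p$ and $n$ is sufficiently large in terms of $K$ and $p$, every deterministic first-order method needs at least $c_pK^{1+p/2}$ evaluations to find an $\epsilon$-envelope for some family in $\mathcal S(L,\Delta)$.*

*Proof.* Let $n-p\ge TM$, and consider a method that makes at most $T(M-1)$ evaluations. Divide them into $T$ consecutive phases of at most $M-1$ evaluations each. We fix $q^j$ and $v^j$ at the end of phase $j$.

During phase $j$, we answer according to (5.3), with $z_j,\dots,z_T$ replaced by zero and $E_j,\dots,E_T$ deleted. This uses only data fixed earlier.

At the end of the phase, choose a unit vector $q^j$ orthogonal to $q^1,\dots,q^{j-1}$ and to the $w$-parts of all points evaluated so far. Choose $v^j\in\mathcal V$ at distance at least $\frac14$ from $u/\sigma$ for every point evaluated in phase $j$. This is possible because each point excludes at most one element of $\mathcal V$.

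We check that the final family agrees with the answers. A point evaluated in phase $j$ has $z_j=\dots=z_T=0$. At this point $E_j=0$ by the choice of $v^j$, and $E_i=0$ for $i>j$ because $g(0)=0$. The gradients of these terms vanish too.

For $i\ge j$, (5.2) gives $\partial_i\Psi=0$. The terms $E_1,\dots,E_{j-1}$ are even in $z_i$, so their derivatives with respect to $z_i$ also vanish. Hence the reported values and gradients are correct.

Every evaluated point has $z_T=0$. By Lemma 5.2, the method cannot return an $\epsilon$-envelope. Finally, $T(M-1)\ge\frac14\sigma^{-(p+2)}$, and rescaling gives the result. □

### 5.2. Lower bound for covers.

We place a separate hard problem at each grid point. The building block is a piecewise polynomial version of the chain of Carmon, Duchi, Hinder and Sidford [4]. With $\phi(r)=s(\frac12+\frac r4)$ and $z_0=1$, let

$$H(z)=-\sum_{j=1}^T\bigl(g(z_{j-1})\phi(z_j)-g(-z_{j-1})\phi(-z_j)\bigr).$$

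Then $|H|\le T$, $\|\nabla H\|=O(\sqrt T)$, and $\nabla H$ has an absolute Lipschitz constant. With $z_{T+1}=0$,

$$-\partial_jH=g(z_{j-1})\phi'(z_j)+g(-z_{j-1})\phi'(-z_j)+g'(z_j)\phi(z_{j+1})+g'(-z_j)\phi(-z_{j+1}),$$

where the last two terms are omitted for $j=T$. All terms are nonnegative, and $\phi'\ge\frac14$ on $[-1,1]$. Two consequences follow.

(a) If $z_j=\dots=z_T=0$, then $\partial_iH(z)=0$ for all $i>j$.

(b) If $z_T=0$, then $\|\nabla H(z)\|\ge\frac14$. To see this, take the first $j$ with $|z_j|<1$.

THEOREM 5.4. *There is a $c_p>0$, depending only on $p$, such that the following statements hold for deterministic first-order methods on $\mathcal S(L,\Delta)$ when $n$ is sufficiently large in terms of $K$ and $p$.*

*(i) If $1\le m\le c_p\sqrt K$, finding $\epsilon$-stationary points for at least half of the points of $\Gamma$ takes $\Omega(m^{p-2}K)$ evaluations in the worst case.*

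*(ii) If $c_p\sqrt K\ge1$, finding an $\epsilon$-cover takes $\Omega(K+K^{p/2})$ evaluations in the worst case.*

*Proof.* Put $\sigma=8\epsilon$, assume $16\sigma m\le1$, and let $T=\lfloor(16\sigma m)^{-2}\rfloor$. For each $\tau\in\Gamma$, let $Q_\tau$ be a matrix with $T$ orthonormal columns. Define

$$f_0(u,w)=\tfrac12\|u\|^2+\sigma^2\sum_{\tau\in\Gamma}\vartheta(m\|u-\tau\|)\,H(Q_\tau^\top w/\sigma),\qquad F(u,w)=-u.$$

The term with index $\tau$ and its gradient vanish outside the cylinder $B_\tau=\{\|u-\tau\|<1/(4m)\}$. These cylinders are disjoint. The gradient of each term has Lipschitz constant $O(\sigma^2m^2T+\sigma m\sqrt T+1)=O(1)$. The initial gap on $\mathcal C^+$ is at most $2p+2\sigma^2T\le2p+1$.

If $(u,w)$ is $\epsilon$-stationary for $\tau\in\Gamma$, the $u$-part of the gradient gives

$$\|u-\tau\|\le\epsilon+16m\sigma^2T\le\frac1{128m}+\frac1{16m}<\frac1{8m}.$$

The point thus lies in $B_\tau$, and the $w$-part of the gradient is $\sigma Q_\tau\nabla H$. Since $\sigma/4>\epsilon$, property (b) shows that $w$ is not orthogonal to the last column of $Q_\tau$.

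We choose the matrices during the run, which we may assume has at most $NT$ evaluations. At the $j$th evaluation in $B_\tau$, for $j\le T$, choose column $j$ of $Q_\tau$ orthogonal to its earlier columns and to the $w$-parts of all points so far, including the current one. By (a), the answer does not depend on the later columns. When the method stops, choose the remaining columns by the same rule.

The first $T$ points evaluated in $B_\tau$ are then orthogonal to the last column of $Q_\tau$. Each solved grid point therefore requires more than $T$ evaluations in its own cylinder. Since $NT/2=\Omega(m^{p-2}\epsilon^{-2})$, rescaling proves (i).

A cover solves every grid point of every grid. Applying (i) with $m=1$ and with $m=\lfloor c_p\sqrt K\rfloor$ proves (ii). □

*Remark 5.1.* For $p\ge3$ and $m\le c_p\sqrt K$, Theorems 4.3(i) and 5.4(i) match without logarithms. Solving half of the $N$ problems on the grid has deterministic complexity $\Theta(N^{1-2/p}K)$.

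## 6. Conclusion.

The concavity of the PLPF has two quantitative consequences for smooth nonconvex families. First, it limits the number of accepted steps to $O(K^{1+p/2})$, however the parameters are chosen, and no deterministic first-order method computes an envelope with a better worst-case order. Second, it yields a minimum principle that tells us in which order to visit the parameters. With this order, stationary points for all parameter values cost $K+K^{p/2}$ evaluations, up to logarithmic factors.

Some questions remain. Our upper and lower bounds for covers differ by a factor $\log^2K$ when $p=2$ and by a factor $\log K$ when $p\ge3$. The lower bounds are proved only for deterministic methods in high dimension. Finally, we have counted evaluations only. The work of selecting parameters grows exponentially with $p$, so the algorithms are intended for a small number of parameters.
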